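# Periodic Orbits of a Constant Bearing Branch on a Shape-Preserving Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can join a cyclic pursuit formation by holding a constant bearing (CB) to one of its members. Galloway and Dey found a conserved quantity and a continuum of periodic orbits for such a branch agent when the cycle is circling and the bearing is a right angle. We classify the periodic orbits for every bearing and every shape-preserving motion of the cycle. As in their work, the agents are planar, have equal speeds and have attained their bearings, and periodicity refers to the pure shape in rescaled time. Outside the right-angle circling case there are at most two periodic orbits, and three agents suffice to attain this bound. The number, type and stability of the orbits are governed by three thresholds on the spiral rate. For a turning cycle and a bearing other than a right angle, we also determine when the branch equilibrium attracts all orbits but one.

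## I. Background

Pairwise steering laws can organize a collective into straight, circular or spiral motion [1]–[3]. Galloway and Dey [4] enlarged the cyclic CB pursuit model by adding *branch* agents, which follow the cycle without affecting it. Their main result [4, Theorem 3.8] concerns a branch with bearing $\pi/2$ on a circling formation, for which they obtain a conserved quantity and periodic motion. For other bearings and for spiraling formations they find the equilibria, and for three agents they test local stability.

Recent work on related problems treats zero bearing. Yoshihara [5] proves that a slower pursuer of a target on an ellipse has a unique periodic motion, and Shekhawat and Sinha [6] apply numerical continuation to a target on a circle. We know of no earlier count of periodic orbits for CB pursuit of a spiraling target.

In this work we remove both the right-angle and the circling restriction from the theorem of Galloway and Dey. Theorem 3.8 below gives the exact number of periodic orbits for any bearing and any pure shape equilibrium of the cycle. Spirals bring behavior that circles do not: isolated periodic orbits appear, and a stable equilibrium can coexist with a stable oscillation. We also identify one colliding orbit that must be excluded from the statement in [4].

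Several ideas come from the theory of planar limit cycles. For contractible orbits we adapt Coppel's comparison method for Liénard equations, which uses Filippov's transformation [7]. For non-contractible orbits we fix the sign of the second derivative of the return map at a multiple orbit and then vary a monotone parameter. This strategy rests on Duff's rotated vector fields [8], and Yu, Chen and Liu [9] use it for the Josephson equation. The closest general uniqueness criterion, due to Huang, Liang and Llibre [10], does not apply beyond our first threshold (Remark 3.6). Our main new step is to obtain the required sign from an auxiliary convex curve.

## II. Modeling Pursuit Interactions

### A. Constant Bearing Pursuit with One Branch

Consider $n$ unit-speed agents in the plane. Agents $1,\dots,n-1$ pursue one another in a cycle, and agent $n$ pursues agent $1$. When $i$ pursues $j$, let $\rho_{ij}$ be their distance, and let $\theta_{ji}$ be the angle from the heading of $j$ to its line of sight toward $i$. We work on the CB manifold, where the angle from the heading of $i$ to its line of sight toward $j$ has the prescribed value $\alpha_i$. The CB feedback law leaves this manifold invariant [3], [11].

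Put $\theta=\theta_{1n}$, $\rho=\rho_{n1}/\rho_{12}$, $\alpha=\alpha_n$, $c=\cos\alpha$ and $s=\sin\alpha$. Let $\tau$ be the integral of $1/\rho_{12}$ over physical time. By [4, (20)–(21)], the branch obeys
$$
\frac{d\theta}{d\tau}=\frac{\sigma}{\rho}-b,\qquad \frac{d\rho}{d\tau}=a\rho-\gamma \tag{1}
$$
on $S^1\times(0,\infty)$, where
$$
\begin{aligned}
\sigma&=s+\sin\theta, & \gamma&=c+\cos\theta,\\
a&=\cos\alpha_1+\cos\theta_{21}, & b&=\sin\alpha_1+\sin\theta_{21}.
\end{aligned}\tag{2}
$$

We assume throughout that the cycle is at a *pure shape equilibrium*, meaning that its configuration is constant up to similarity. Then $a$ and $b$ are constants: $a$ is the contraction rate of the cycle and $b$ is its turning rate. For $b\ne0$ the cycle circles if $a=0$, spirals inward if $a>0$, and spirals outward if $a<0$. The main theorem of [4] is the case $a=0$, $b\neq0$, $\alpha=\pi/2$.

### B. Normalization

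Suppose $b\neq0$. Multiply $\rho$ and $\tau$ by $|b|$, and if $b<0$ change the signs of $\theta$ and $\alpha$. This replaces $(a,b)$ by $(a/|b|,1)$, so we take $b=1$ unless stated otherwise. The substitution
$$
(\tau,\theta,\alpha,a)\mapsto(-\tau,\ \pi-\theta,\ \pi-\alpha,\ -a) \tag{3}
$$
preserves (1). It reverses time and the signs of both $a$ and $c$.

Let a dot denote differentiation in the auxiliary time $t$ given by $d\tau=\rho\,dt$. The orbits of (1) are then those of the vector field $X$ defined by
$$
\dot\theta=\sigma-\rho,\qquad \dot\rho=\rho(a\rho-\gamma), \tag{4}
$$
which extends analytically to the invariant circle $\rho=0$.

Periodic orbits are understood to be nonconstant. We call one a *libration* if it is contractible, and a *rotation* otherwise. In a rotation, the branch agent travels all the way around agent $1$ as seen from that agent's frame. A periodic orbit is hyperbolic if $h=\oint\operatorname{div}X\,dt\ne0$. It attracts if $h<0$ and repels if $h>0$.

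## III. Periodic Orbits of a Single Branch

We will use the functions
$$
u=\rho-\sigma,\quad \psi=\frac\sigma\rho-1,\quad \ell=2\gamma-c,\quad g=a\sigma-\gamma,\quad E=\rho\sigma-\frac{\rho^2}{2}.
$$
The last is the quantity of [4] in our normalization. Differentiation along (4) gives
$$
\dot\theta=-u=\rho\psi,\qquad \dot\psi=\ell\psi-g,\qquad \dot E=-u\rho(a\rho-c), \tag{5}
$$
$$
\operatorname{div}X=2a\rho-c=\ell+2\dot\rho/\rho,\qquad \dot u=\sigma g\ \text{ where } u=0. \tag{6}
$$
On the universal cover we also have, for every real $k$,
$$
\operatorname{div}\big(\rho^{k-2}e^{ka\theta}X\big)=\rho^{k-2}e^{ka\theta}(\ell+kg). \tag{7}
$$

When $c>0$ we take $|\alpha|<\pi/2$. Then $\sigma>0$ exactly on $I=(-\alpha,\pi+\alpha)$. The pair $(\ell,g)$ equals $(3c,-2c)$ at the left end of $I$ and $(-c,0)$ at the right end.

### A. Equilibria

Set $m=ac+s$. An equilibrium with $\rho>0$ satisfies $(\gamma,\sigma)=\rho(a,1)$, and $(\gamma,\sigma)$ ranges over the unit circle centered at $(c,s)$. Hence such an equilibrium $P=(\theta^*,\rho^*)$ exists exactly when $m>0$, and it is unique. A computation gives
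$$
\rho^*=\frac{2m}{1+a^2},\qquad \det DX(P)=m\rho^*,\qquad \operatorname{tr}DX(P)=\ell(\theta^*)=\frac{3ca^2+4sa-c}{1+a^2}. \tag{8}
$$
The same circle shows the sign of $g$ for $c>0$. If $m>0$, then $g<0$ on $(-\alpha,\theta^*)$ and $g>0$ on $(\theta^*,\pi+\alpha)$. If $m\le0$, then $g<0$ on $I$.

**Lemma 3.1.** *Let $c>0$ and $m>0$. The equilibria on $\rho=0$ are $S=(-\alpha,0)$ and $N=(\pi+\alpha,0)$, and both arcs of this circle run from $S$ to $N$.*

*(a) In $\rho>0$, no orbit leaves $S$ and exactly one orbit $W_S$ tends to it. This orbit is tangent to $\rho=3c(\theta+\alpha)$.*

*(b) In $\rho>0$, no orbit tends to $N$ and exactly one orbit $W$ leaves it. This orbit depends continuously on $a$. Near $N$ it lies over $I$ and satisfies*
$$
\rho=\sigma+\frac{m}{c^2}\sigma^2+O(\sigma^3). \tag{9}
$$

*(c) If $P$ is hyperbolic, then the limit set of a bounded half-orbit is an equilibrium, is a periodic orbit, or contains $W$. The last case requires $W=W_S$.*

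*Proof.* (a) With $x=\theta+\alpha$, the linearization at $S$ is $\dot x=cx-\rho$, $\dot\rho=-2c\rho$. This is a saddle whose unstable manifold lies in $\rho=0$.

(b) With $x=\theta-\pi-\alpha$, we have
$$\dot x=-cx-\rho+O(x^2),\qquad \dot\rho=\rho\big(a\rho-sx+O(x^2)\big).$$
On a center manifold, $x=-\rho/c+O(\rho^2)$ and $\dot\rho=(m/c)\rho^2+O(\rho^3)$. Thus $N$ is a saddle-node, and its side $\rho>0$ consists of two hyperbolic sectors separated by one outgoing orbit [12, Theorem 2.19]. Continuity follows from the center manifold theorem with parameters, and (9) follows from $u=-\dot x$.

(c) By the Poincaré–Bendixson theorem, any other limit set contains a closed chain of orbits joining equilibria. The chain avoids $P$, which is a sink or a source. By (a) and (b), it must then pass from $N$ to $S$ along $W$. ∎

In the rest of Sections III-A to III-D we assume $c>0$ and, unless stated otherwise, $a>0$. The first threshold is the positive root of $3ca^2+4sa-c$:
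$$
a_H=\frac{\sqrt{3+s^2}-2s}{3c}. \tag{10}
$$
For $a\geq a_H$ we have $4am\ge c(1+a^2)$, so $P$ exists. It has imaginary eigenvalues at $a=a_H$ and is a source for $a>a_H$.

**Lemma 3.2.**

*(a) If $a>a_H$, then $(\ell,g)$ makes one counterclockwise turn about the origin as $\theta$ increases by $2\pi$, and $\ell g_\theta-g\ell_\theta>0$.*

*(b) If $0<a\le a_H$, there is $k\ge3/2$ such that $\ell+kg\le0$, with equality at no more than one angle.*

*Proof.* The affine map $(\gamma,\sigma)\mapsto(\ell,g)$ has determinant $2a>0$ and vanishes at $C=(c/2,\,c/(2a))$. With $O=(c,s)$,
$$
|C-O|^2=1-\frac{c\,(3ca^2+4sa-c)}{4a^2}.
$$
For $a>a_H$ the point $C$ is therefore inside the circle traced by $(\gamma,\sigma)$, which proves (a).

For $a\leq a_H$, the affine function $z\mapsto(z-C)\cdot(C-O)$ is negative on that circle, except at $C$ if $C$ lies on it. Since it vanishes at $C$, it has the form $p\ell+qg$. Evaluation at $\theta=\pi+\alpha$ gives $p>0$. Evaluation at $\theta=-\alpha$ then gives $k=q/p\ge3/2$. ∎

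### B. Librations

**Proposition 3.3.** *There is no libration for $0<a\le a_H$. For $a>a_H$ there is at most one, and it is hyperbolic and attracting.*

*Proof.* The first claim follows from (7), Lemma 3.2(b) and Green's theorem on the cover. Now let $a>a_H$, and let $\Gamma$ be a libration. We follow the approach of [7].

Since $\dot\theta<0$ outside $I$, the orbit $\Gamma$ lies over $I$, and it surrounds $P$. By (6), the two arcs into which $P$ divides the curve $u=0$ are transversals, so $\Gamma$ meets each at most once. Hence $\Gamma$ consists of two graphs over an interval $[\theta_L,\theta_R]\ni\theta^*$. We call them its *halves*. Apart from their endpoints, one has $\psi>0$ and the other has $\psi<0$.

The function $\ell$ has one zero $\theta_0$ in $I$. It is positive on $I_+=(-\alpha,\theta_0)$, which contains $\theta^*$, and negative on $I_-=(\theta_0,\pi+\alpha)$. Define
$$
Z=-\int_{\theta_0}^{\theta}\frac{\ell}{\sigma}\,d\theta,\qquad \lambda=-\frac g\ell,\qquad V=\psi-\ln(1+\psi).
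$$
The function $Z$ maps each of $I_\pm$ diffeomorphically onto $(0,\infty)$, so $\lambda$ gives two functions $\lambda_\pm(Z)$. By Lemma 3.2(a), $\lambda_-$ has negative derivative and $\lambda_+$ has positive derivative. Also $\lambda_->0$ and $\lambda_+(0+)=-\infty$. From (5),
$$
\frac{dV}{dZ}=-\psi-\lambda_\pm(Z). \tag{11}
$$

Taking $k=0$ in (7), we find that $\ell\rho^{-2}$ integrates to zero over the interior of $\Gamma$. Therefore $\theta_L<\theta_0<\theta_R$. Since $|dZ\,d\psi|=|\ell|\rho^{-2}\,d\theta\,d\rho$, the parts of the interior over $I_+$ and $I_-$ have equal areas in the $(Z,\psi)$ plane.

Put $Z_+=Z(\theta_L)$ and $Z_-=Z(\theta_R)$. Each half of $\Gamma$ gives functions $V_\pm$ on $[0,Z_\pm]$ that agree at $0$ and vanish only at $Z_\pm$. For $0\le\Delta<Z_-$, set
$$
B_\Delta(Z)=V_+(Z)-V_-(Z+\Delta),\qquad \delta_\Delta(Z)=\lambda_-(Z+\Delta)-\lambda_+(Z).
$$
The function $\delta_\Delta$ is strictly decreasing and is positive near $0$. On either half, $|\psi|$ is a smooth increasing function of $V>0$. While both values of $V$ are positive, (11) thus has the consequence $dB_\Delta/dZ=\delta_\Delta-\kappa B_\Delta$ with $\kappa$ continuous. With $M=\exp\int_0^Z\kappa$, this reads
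$$
\frac{d}{dZ}(MB_\Delta)=M\delta_\Delta. \tag{12}
$$

*Step 1: $Z_+\le Z_-$ and $\delta_0(Z_+)<0$.* Let $\bar Z=\min(Z_+,Z_-)$. By (12), $B_0>0$ for small $Z>0$. Suppose $B_0\ge0$ on $[0,\bar Z]$ for both halves. Then $V_-(\bar Z)=0$, and the region coming from $I_-$ lies inside the one coming from $I_+$ and has smaller area. This is a contradiction.

So on one half, $B_0(Z_1)<0$ for some $Z_1<\bar Z$. By (12), $\delta_0(Z_1)<0$ and $B_0<0$ on $[Z_1,\bar Z)$. Hence $V_+(\bar Z)=0$, and both claims follow.

*Step 2: $V_-$ decreases on both halves.* The function $w=\psi+\lambda_-$ is positive at $Z_-$. At a zero of $w$, (11) gives $d\psi/dZ=0$, so $dw/dZ<0$. This is impossible at a last zero. Thus $w>0$ throughout.

*Step 3: comparison.* Take $\Delta=Z_--Z_+$ and either half. Step 2 gives $B_\Delta(0)\ge0$. At $Z_+$ the function $B_\Delta$ vanishes, and by (11) its derivative is $\delta_\Delta(Z_+)\le\delta_0(Z_+)<0$. So $B_\Delta>0$ just below $Z_+$. By (12), $MB_\Delta$ first increases and then decreases. Consequently $B_\Delta>0$ on $(0,Z_+)$, that is,
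$$|\psi_+(Z)|>|\psi_-(Z+\Delta)|.$$

Finally, we use (6), the identity $1/\rho=(1+\psi)/\sigma$, and $\oint(\ell/\sigma)\,d\theta=0$ to obtain
$$
h=\oint\ell\,dt=\oint\frac{\ell\,d\theta}{\sigma\psi}
=\sum_{\text{halves}}\left(\int_0^{Z_+}\frac{dZ}{|\psi_+|}-\int_0^{Z_-}\frac{dZ}{|\psi_-|}\right)<0.
$$
Every libration is therefore hyperbolic and attracting. Two of them would bound an annulus without equilibria. The Poincaré–Bendixson theorem in backward time would then produce a libration that does not attract. ∎

### C. Rotations

We first show that every rotation lies in $U=\{\rho>\max(\sigma,0)\}$. Its lift to the cover is unbounded in both time directions and crosses $I$ from right to left, with $u>0$ at both ends. Suppose $u$ vanishes during the crossing. By (6), $g<0$ at the first zero and $g>0$ at the second. Then $P$ exists, and the lift meets the transversal $\{\theta=\theta^*,\ \rho>\rho^*\}$ twice. The orbit arc and the segment between two successive meetings form a Jordan curve that traps one half-orbit, which is a contradiction.

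In $U$ we use $\vartheta=\pi+\alpha-\theta$ as the independent variable:
$$
\frac{d\ln\rho}{d\vartheta}=\frac{a\rho-\gamma}{u}=a+\frac gu,\qquad \frac{dE}{d\vartheta}=-\rho(a\rho-c). \tag{13}
$$
Solutions cannot reach infinity in finite $\vartheta$. Let $\mathcal D$ be the relatively open set of pairs $(r,a)$, with $r>0$ and $a\ge0$, for which the solution with $\rho(0)=r$ stays in $U$ on $[0,2\pi]$. On $\mathcal D$ define
$$
\Pi=\rho(2\pi),\qquad G(r,a)=\ln(\Pi/r).
$$
Rotations correspond to zeros of $G(\cdot,a)$. We record three properties.

**(G1)** Increasing $r$ or $a$ raises the solution and keeps the pair in $\mathcal D$, and $G$ is strictly increasing in $a$. Indeed, the $a$-derivative of the first right-hand side in (13) is $\rho/u>0$.

**(G2)** For $a>0$ and large $r$, the pair $(r,a)$ lies in $\mathcal D$, and $G\to2\pi a$ as $r\to\infty$. Also $G(r,0)<0$, because $E=-\rho^2/2$ at $\vartheta=0$ and $\vartheta=2\pi$.

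**(G3)** If $(r_1,a_1)\in\mathcal D$ and $G(r_1,a_1)\le0$, then the set
$$\{(r,a)\in\mathcal D:\ r\ge r_1,\ a\le a_1,\ G\ge0\}$$
is closed in $\mathbb R^2$. To see this, note that a solution from this set which fell below the solution for $(r_1,a_1)$ would stay below it and end with $\Pi<r_1$. So for bounded $r$ these solutions remain in a compact subset of $U$, and we may pass to limits.

On a rotation, (13) gives $a\int\rho^2d\vartheta=c\int\rho\,d\vartheta$. The Cauchy–Schwarz inequality yields $\int\rho\,d\vartheta\le2\pi c/a$. Since $\int\rho\,d\vartheta>\int_I\sigma\,d\theta$, a rotation can exist only if
$$
a<\frac{2\pi c}{(\pi+2\alpha)s+2c}. \tag{14}
$$

The next lemma is the key step. We write $y=\ln r$.

**Lemma 3.4.** *If $G=G_y=0$ at a point of $\mathcal D$, then $G_{yy}>0$ there.*

*Proof.* Along a solution, define
$$
\zeta=\exp\Big(-\int_0^\vartheta\frac{\ell}{u}\,d\vartheta\Big),\qquad \chi=\zeta\psi<0.
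$$
By (5),
$$
\frac{d}{d\vartheta}(\zeta,\chi)=-\frac{\zeta}{u}\,(\ell,g). \tag{15}
$$
Let $J=\partial\ln\rho/\partial y$. Equations (13) and (15) give
$$\frac{d\ln J}{d\vartheta}=-\frac{g\rho}{u^2}=-\frac{d\ln|\chi|}{d\vartheta}.$$
Since $\psi=-1$ at $\vartheta=0$ and $\vartheta=2\pi$, it follows that $J=-1/\chi$ and
$$
1+G_y=\frac1{\zeta(2\pi)}=\exp\int_0^{2\pi}\frac\ell u\,d\vartheta. \tag{16}
$$
Differentiating in $y$ and using $\rho/u=-1/\psi$, we get
$$
\frac{G_{yy}}{1+G_y}=-\int_0^{2\pi}\frac{\ell\rho J}{u^2}\,d\vartheta=\int\frac{d\zeta}{\chi^2}. \tag{17}
$$

Now suppose $G=G_y=0$. Then $a>0$, and $(\zeta,\chi)$ is a smooth closed curve. If $a\le a_H$, Lemma 3.2(b) and (15) make $\zeta+k\chi$ strictly increasing, which is impossible. So $a>a_H$.

By Lemma 3.2(a) and (15), the tangent of the curve never vanishes, and it turns strictly clockwise through exactly one revolution. A closed curve with this property is simple and convex. It runs clockwise around a region $K\subset\{\chi<0\}$, and Green's theorem turns (17) into
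$$
G_{yy}=-2\iint_K\chi^{-3}\,d\zeta\,d\chi>0. \qquad ∎
$$

**Proposition 3.5.** *There are at most two rotations. If there are two, both are hyperbolic, the lower one attracts, and the upper one repels.*

*Proof.* Fix $a_1>0$. By Lemma 3.4, each zero of $G(\cdot,a_1)$ is simple or is a strict local minimum. By (G1), the domain of this function is an interval.

Suppose $G(\cdot,a_1)>0$ between consecutive zeros $r_1<r_2$. By (G3), the set
$$
\{(r,a)\in\mathcal D:\ r_1\le r\le r_2,\ a\le a_1,\ G\ge0\}
$$
is compact. Choose a point $(r_0,a_0)$ in it with $a_0$ minimal. Then $a_0>0$ by (G2), $a_0<a_1$ by continuity, and $r_1<r_0<r_2$ by (G1). Minimality forces $G(\cdot,a_0)$ to have a local maximum of value zero at $r_0$. This contradicts Lemma 3.4.

Hence $G<0$ between consecutive zeros. Neither zero can then be a local minimum, so $G_y<0$ at the lower one and $G_y>0$ at the upper one. Three consecutive zeros would give both signs at the middle one. Finally, $1+G_y=e^h$ on a rotation, by (6) and (16). ∎

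**Remark 3.6.** With polar radius $\rho^{-1/2}$ and polar angle $-\theta/2$, system (1) becomes a linear system with a homogeneous cubic nonlinearity. The uniqueness criterion of [10] then asks that a linear combination of $\ell$ and $g$ have a fixed sign. By Lemma 3.2, no such combination exists for $a>a_H$.

### D. The Collision Loop

Let $a\ge a_H$, and follow $W$ from $N$. It starts in $U$ by (9). It cannot tend to $P$ while $\theta$ is monotone, because $P$ is a source or has imaginary eigenvalues. Exactly one of the following cases therefore occurs.

- $W$ is *inner*: it meets $u=0$ before reaching $\theta=-\alpha$. By (6), it does so transversally, at an angle $\theta_e<\theta^*$.
- $W$ is a *loop*: it stays in $U$ over $I$ and tends to $S$.
- $W$ is *outer*: it stays in $U$ and reaches $\theta=-\alpha$ with $\rho>0$.

**Lemma 3.7.** *There is $a_L>a_H$ such that $W$ is inner for $a_H\le a<a_L$, a loop for $a=a_L$, and outer for $a>a_L$. Moreover, $(r,a_L)\in\mathcal D$ and $G(r,a_L)<0$ for all small $r>0$.*

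*Proof.* First let $a=a_H$, and take $k$ from Lemma 3.2(b). The function
$$
Q=e^{ka\theta}\Big(\frac{\rho^k}{k}-\frac{\sigma\rho^{k-1}}{k-1}\Big)
\quad\text{satisfies}\quad
\frac{dQ}{d\vartheta}=\frac{e^{ka\theta}\rho^{k-1}}{k-1}(\ell+kg).
$$
While $W$ remains in $U$, $Q$ decreases strictly from its value $0$ at $N$. Since $Q\ge0$ on $\theta=-\alpha$, the orbit $W$ is inner.

Next suppose that $W$ is not outer for some $a\ge a_H$. Then $E=0$ at $N$, and $E=\sigma^2/2\ge0$ at the other end of the first arc of $W$ in $U$. The argument for (14), applied to this arc, gives
$$\int_{\theta^*}^{\pi+\alpha}\sigma\,d\theta\le\frac{2\pi c}{a}.$$
By (8), $(a\rho^*,\rho^*)\to(2c,0)$ as $a\to\infty$, so $\theta^*\to-\alpha$. Hence $W$ is outer for large $a$. The inner and outer cases are both open in $a$, so some parameter gives a loop.

Now let $W$ be a loop or outer at $a$, and let $\hat a>a$. By (9) and comparison in (13), the orbit $\hat W$ for $\hat a$ lies strictly above $W$ over $I$, so it is not inner. Suppose it is a loop. Then $W$ is also a loop, and $\hat\rho/\rho\to1$ at $S$ by Lemma 3.1(a). But $g<0$ near $S$, so $a+g/u$ increases there with both $a$ and $\rho$. The ratio $\hat\rho/\rho>1$ therefore increases as $S$ is approached, a contradiction. Thus $\hat W$ is outer, which proves the first claim.

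Finally let $a=a_L$. The solution starting at $r>0$ stays above $W$ over $I$, and by Lemma 3.1 it tends to neither $S$ nor $N$. Hence $(r,a_L)\in\mathcal D$. As $r\to0$, this solution passes through a hyperbolic sector at $N$ and follows $W$ toward $S$. It thus reaches $\theta=-\alpha$ at a height tending to zero. On the rest of the turn we have $\sigma\le0$, so $-E\ge\rho^2/2$, and $-E$ decreases while $\rho<c/a$. Therefore $\rho$ does not exceed that height, and $\Pi\to0$.

The total $t$-time of the turn tends to infinity, whereas $\rho$ and the time spent in $\rho\ge c/(4a)$ stay bounded. By (6) and (16),
$$
\frac{d(\Pi^2)}{d(r^2)}=\Big(\frac\Pi r\Big)^2(1+G_y)=\exp\int(2a\rho-c)\,dt\longrightarrow0 .
$$
It follows that $\Pi<r$ for small $r$. ∎

### E. Classification

These results combine into the main theorem.

**Theorem 3.8.** *Consider the branch dynamics (1), with all agents on the CB manifold and the cycle at a pure shape equilibrium. If $b=0$, there is no periodic orbit. Otherwise normalize to $b=1$.*

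*(a) If $a=\cos\alpha=0$, then $E$ is conserved, and every orbit with $E\ne0$ is periodic or is the equilibrium $P$. The level $E=0$ is empty for $\alpha=-\pi/2$. For $\alpha=\pi/2$ it is a single orbit, which reaches $\rho=0$ in finite time $\tau$.*

*(b) If $a\cos\alpha\le0$ and $(a,\cos\alpha)\neq(0,0)$, there is no periodic orbit.*

*(c) If $\cos\alpha>0$, there are thresholds depending only on $\alpha$,*
$$0<a_H<a_L<a_F<\frac{2\pi c}{(\pi+2\alpha)s+2c},$$
*with $a_H$ given by (10), such that the periodic orbits for $a>0$ are exactly those below. All are hyperbolic except the one at $a=a_F$.*

| Range of $a$ | Librations | Rotations |
|---|---|---|
| $0<a\le a_H$ | none | one, repelling |
| $a_H<a<a_L$ | one, attracting | one, repelling |
| $a=a_L$ | none | one, repelling |
| $a_L<a<a_F$ | none | two: lower attracting, upper repelling |
| $a=a_F$ | none | one, semistable, of multiplicity two |
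| $a>a_F$ | none | none |

*(d) If $a<0$ and $\cos\alpha<0$, the table for $(-a,\pi-\alpha)$ applies with attraction and repulsion exchanged.*

*In particular, outside case (a) there are at most two periodic orbits.*

*Proof.* If $b=0$, the zeros of $\sigma$ give invariant rays, and $\theta$ is strictly monotone between them. On each ray, $\rho$ obeys a scalar autonomous equation. So no orbit is periodic.

(a) Here $X=(E_\rho,-E_\theta)$. If $P$ exists, it is the strict global maximum of $E$. Every other nonzero level is compact and free of equilibria, so it consists of periodic orbits. The zero level is $\rho=2\sigma>0$. On it $d\theta/d\tau=-1/2$, so $\sigma$ vanishes in finite time.

(b) The divergence $2a\rho-c$ has one strict sign in $\rho>0$. Apply Green's theorem to the disk inside a libration, or to the annulus between a rotation and $\rho=0$.

(c) *Rotations for $0<a\le a_L$.* By Proposition 3.5 and Lemma 3.7, we can choose $r_1$ below all zeros of $G(\cdot,a)$ with $G(r_1,a_L)<0$. By (G1)–(G3), the set
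$$\{r\ge r_1:\ (r,a)\in\mathcal D,\ G\ge0\}$$
is closed and nonempty, and it omits $r_1$. Its least element is the lowest zero of $G$, and $G<0$ just below it. By Lemma 3.4 this rotation is hyperbolic and repelling. By Proposition 3.5 it is the only one.

*Rotations for $a>a_L$.* The outer orbit $W$ cannot tend to $N$, so it completes a turn in $U$ at positive height. Every solution with $r>0$ lies above it. Thus $G(\cdot,a)$ is defined on $(0,\infty)$ and is positive for small and for large $r$.

Let $A$ be the set of $a>a_L$ for which $G(\cdot,a)$ takes a negative value. By Proposition 3.5, each $a\in A$ has exactly two rotations, with the stated stability. The set $A$ is open, is bounded by (14), and contains all $a$ slightly above $a_L$ by Lemma 3.7. By (G1) it is an interval $(a_L,a_F)$.

At $a_F$ we have $G\geq0$. The nonempty compact sets $\{r:G(r,a)\le0\}$ shrink as $a\uparrow a_F$, so $G(\cdot,a_F)$ has a zero. This zero is double by Lemma 3.4 and unique by Proposition 3.5. In particular, $a_F$ satisfies (14). For $a>a_F$, (G1) gives $G>0$.

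*Librations.* Proposition 3.3 settles the range $a\le a_H$, as well as uniqueness and stability. It remains to decide existence for $a>a_H$.

If $a_H<a<a_L$, consider the compact region under the first arc of $W$, over $[\theta_e,\pi+\alpha]$. It is forward invariant, because $\dot\theta>0$ on $\{\theta=\theta_e,\ \rho<\sigma\}$. It excludes $S$, so $W\neq W_S$. The orbit $W$ tends neither to $N$ nor to the source $P$. By Lemma 3.1(c), its limit set is a periodic orbit over $I$, hence a libration.

If $a>a_L$, the compact region $R$ under the first arc of $W$, over $\bar I$, is backward invariant, and any libration lies in it. Suppose there is one, and take a point just outside it. The backward orbit of this point is not $W$, so it tends to neither $N$ nor $S$, and the libration separates it from $P$. Its limit set is not a periodic orbit, since librations attract. Nor does that set contain $W$, since $W$ leaves $R$. This contradicts Lemma 3.1(c).

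A libration at $a=a_L$ would be hyperbolic and would persist for slightly larger $a$. So there is none.

(d) Apply (3). ∎

**Remark 3.9.** Conservation and periodicity in part (a) are due to Galloway and Dey. Their theorem is stated for all trajectories, and the colliding level $E=0$ is an exception to it.

**Remark 3.10.** For $n=3$ we have $\theta_{21}=\alpha_2$ on the CB manifold, so the assumption on the cycle holds automatically. Taking $\alpha_1=\alpha_2\in(0,\pi)$ gives the normalized rate $a=\cot\alpha_1$, which takes every real value. Each row of the table therefore occurs with three agents, and the bound of two is sharp.

## IV. Global Stability Analysis

Linearization, as used in [4, Proposition 4.1], describes the orbits near $P$. Theorem 3.8 lets us decide when the attraction is global.

**Proposition 4.1.** *In the setting of Theorem 3.8, let $b=1$, $\cos\alpha\ne0$ and $m>0$. Suppose that either*

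*(a) $\cos\alpha>0$ and $a\le0$, or*

*(b) $\cos\alpha<0$ and $a<-a_F(\pi-\alpha)$.*

*Then every orbit but one tends to $P$, and $\rho\to0$ along the exceptional orbit. If neither condition holds, there is a nonempty open set of initial states that do not tend to $P$.*

*Proof.* In case (a), $P$ is a sink because $2a\rho^*-c<0$. By (5), $\dot E>0$ for $\rho>2$, so forward orbits are bounded. If $W=W_S$, a lift of this orbit and a segment of $\rho=0$ would enclose a region with zero boundary flux and negative divergence. So $W\ne W_S$. There are no periodic orbits, and Lemma 3.1 shows that every orbit except $W_S$ tends to $P$.

In case (b), apply (3) and study backward orbits with $c>0$ and $a>a_F$. They are bounded, since $\dot\rho>0$ for $\rho>2/a$. There are no periodic orbits. The orbit $W$ makes infinitely many turns in $U$, so $W\ne W_S$. By Lemma 3.1, every backward orbit except $W$ tends to $P$.

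Three cases remain. If $a>0$, all states with $\rho>2/a$ escape to infinity. If $a=0$ and $c<0$, then $P$ is a source. If $c<0$ and $-a_F(\pi-\alpha)\le a<0$, there is a rotation in $U$, and the open region above it is invariant and excludes $P$. ∎

**Remark 4.2.** Let $\cos\alpha<0$ and $a_H(\pi-\alpha)<-a<a_F(\pi-\alpha)$. Then $P$ is a sink, and Theorem 3.8(d) also gives an attracting rotation. An agent joining this outward spiral can settle at its station or travel around its target forever, depending on where it starts.

## V. Future Work

The thresholds $a_L$ and $a_F$ are characterized by a separatrix connection and a double rotation, and we have no closed formulas for them. Two extensions of the model also remain to be studied. The first allows unequal speeds, which changes the equilibria on $\rho=0$. The second concerns branches with several tiers. Theorem 3.8 applies to any agent whose target has settled at a pure shape equilibrium. A target on one of the periodic orbits found here instead forces its follower periodically, and planar methods no longer suffice.
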